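# Limits of linear sequential prediction for stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss gave one scheme that estimates $E(X_n|X_0,\dots,X_{n-1})$, almost surely in Cesàro $p$th mean, for all stationary ergodic processes in $L^p$, $1<p<\infty$. We show that for every such $p$ this is impossible for the best *linear* predictor $L_n$ in $L^p$. Let $p=2$ and let $\sigma^2$ be the linear innovation variance. For every scheme $h_n$ there is an ergodic $\pm1$ valued process, with continuous spectral density arbitrarily close to a constant, for which almost surely
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N(h_n-L_n)^2\ge\sigma^2,\qquad \limsup_{N\to\infty}\frac1N\sum_{n=1}^N(L_n-L_n^\infty)^2=4\sigma^2 .$$
Here $L_n^\infty$ is the linear predictor from the infinite past. Both constants are sharp: we prove that the time average of $(X_n-L_n)^2$ tends almost surely to $\sigma^2$ for every square integrable stationary ergodic process. For $p\ne2$, the average error of any given scheme is almost surely unbounded for a generic process with values in $\{0,\pm1,\pm2\}$.

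## 1. Introduction

Suppose that we observe $X_0^{n-1}=(X_0,\dots,X_{n-1})$ from a real valued stationary ergodic process of unknown law, and must estimate the optimal forecast of $X_n$. A *scheme* is a sequence of measurable functions $h_n=h_n(X_0^{n-1})$. When the forecast is the conditional expectation, Bailey [2] showed that no scheme has error tending to zero almost surely for all binary processes. Convergence in Cesàro mean is possible, and was extended to bounded processes in [1, 11]. Morvai and Weiss [10] constructed a single scheme $\hat h$ such that
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|\hat h_n-E(X_n|X_0^{n-1})|^p=0\quad\text{a.s.}\tag{1.1}$$
whenever $1<p<\infty$ and $X_0\in L^p$. They also proved that no scheme works for all integrable processes when $p=1$. Their model for this was an integrable process whose forecasts from the finite past and from the infinite past do not merge in Cesàro mean. By Doob's inequality and Maker's ergodic theorem [7], such a process must be unbounded.

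We ask whether this theory extends to linear forecasts. Let $L_n$ be the best approximation to $X_n$ in $L^p$ from the linear span of $X_0,\dots,X_{n-1}$. Let $L_n^\infty$ be the best approximation from the closed span of all $X_i$, $i<n$. Schemes whose loss competes with that of linear predictors are well known (see Singer and Feder [14]), but they need not estimate $L_n$. Some difficulty is to be expected, since the linear predictor of a mixture is not that of its components. We will see that the failure is as large as it can be, even for finite valued processes.

Our main result concerns $p=2$. For every scheme there is an ergodic $\pm1$ valued process on which its upper mean square error is at least $\sigma^2=E(X_0-L_0^\infty)^2$. For the same process, the upper mean square distance between $L_n$ and $L_n^\infty$ is $4\sigma^2$. The process can be so nearly uncorrelated that $\sigma^2$ is almost $1$ and $EL_n^2$ is almost $0$ for every $n$.

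In the third section we show that these constants are exact. The key is that the average of $(X_n-L_n)^2$ converges almost surely to $\sigma^2$ for every stationary ergodic process in $L^2$. It follows that the scheme of Morvai and Weiss, although designed for a different target, is a minimax estimator of $L_n$. In the fourth section we show that this convergence is special to $p=2$. For every other $p\in(1,\infty)$, the average loss of the optimal linear predictor is almost surely unbounded for a generic process on the alphabet $\{0,\pm1,\pm2\}$. So is the average error of any given scheme.

The closest earlier results concern orthogonal polynomials on the unit circle. In our language, they treat the nonergodic process $X_n=e^{in\Theta}$ with one random frequency. Máté, Nevai and Totik [8] proved the analogue of our convergence theorem for this process under Szegő's condition. Denisov [4, 5] recently showed that the pointwise Szegő asymptotics can fail, even for a continuous positive weight. See Bessonov and Nicolau [3] for positive results in Cesàro mean.

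We use Denisov's mechanism, in which small perturbations on adjacent arcs, made at widely separated scales, change the argument of the polynomials by a large amount. What we add is its realization by ergodic binary processes, the bound for all schemes, and the exact constants. For time series, convergence of the average squared error of finite predictors is known under regularity assumptions on the spectral density; see Findley [6]. Our proof uses a determinant inequality and needs no spectral assumption. The example for $p\ne2$ contains a moving singularity of the kind introduced by Menshov [9] for orthogonal series.

Four auxiliary propositions are proved in the Appendix.

## 2. The main result

All processes are indexed by $\mathbb Z$. For a sequence $y$ put
$$[y]_N=\Big(\frac1N\sum_{n=1}^N|y_n|^p\Big)^{1/p}.$$
We will often use the following elementary fact.

$(*)$ If finite convex functions on $\mathbb R^d$ converge pointwise to a function with a unique minimizer, then their minimizers converge to that minimizer.

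Let $P$ be a stationary law on a finite real alphabet under which the coordinates are linearly independent. We write $L_n^P$ for its predictor, regarded as a linear function on the sequence space. By $(*)$, the coefficients of $L_n^P$ are weakly continuous in $P$.

In this section and the next, $p=2$. Put
$$D_n=X_n-L_n,\qquad D_n^\infty=X_n-L_n^\infty,\qquad \sigma_n^2=ED_n^2,$$
where $L_0=0$. Let $D_n^{(r)}$ be the error of the best linear predictor of $X_n$ from $X_{n-r}^{n-1}$. Then $E(D_n^{(r)}-D_n^\infty)^2=\sigma_r^2-\sigma^2$, which tends to $0$ as $r\to\infty$.

Lebesgue measure on the circle is normalized, and $\tilde f$ denotes the conjugate function of $f$. Let $w$ be continuous, even and strictly positive. Let $F_n[w]$ minimize $\int|F|^2w$ among the polynomials $F=1-\sum_{j=1}^na_je^{ij\theta}$, and put
$$F[w]=\exp\Big(-\tfrac12\Big(\log w-\int\log w+i\,\widetilde{\log w}\Big)\Big).$$
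If $w$ is the spectral density, then $F_n[w]$ is the filter that produces $D_n$. Szegő's theory [13, Chapter 2] gives
$$|F[w]|^2w=\exp\int\log w=\sigma^2,\qquad \int|F_n[w]-F[w]|^2w=\sigma_n^2-\sigma^2 .\tag{2.1}$$

Let $\mathcal K$ be the set of stationary laws $P$ on $\{-1,1\}^{\mathbb Z}$ that are invariant under $x\mapsto-x$ and have a continuous, strictly positive spectral density $w_P$. The sum of a metric for weak convergence and $\|\log w_P-\log w_Q\|_\infty$ is a complete metric on $\mathcal K$.

**Theorem 1.** *Let $p=2$ and let $h$ be any scheme. There is a residual set of laws $P\in\mathcal K$, all of them ergodic, for which almost surely*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N(h_n-L_n)^2\ge\sigma^2\tag{2.2}$$
*and*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N(L_n-L_n^\infty)^2\ge4\sigma^2 .\tag{2.3}$$
*In particular, for every $\delta>0$ there is such a law with $\|w_P-1\|_\infty<\delta$.*

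We will find nearby laws that produce almost the same data but have very different predictors.

**Definition 1.** A law $P$ in a given metric space of laws is *$c$-unstable* if the space contains laws $Q_R\to P$ and $Q'_R\to P$, $R\to\infty$, whose total variation distance tends to zero, such that
$$Q_R\Big(\sup_{N\ge R}[L^{Q_R}-L^{Q'_R}]_N>2c\Big)\to1 .$$

*Proof of Theorem 1.* I. *Block processes.* Fix $P\in\mathcal K$ with density $w$. Let $U=(U_0,\dots,U_{R-1})$ be a block drawn from $P$. The Fejér means
$$w_R(\theta)=\frac1R\,E\Big|\sum_{s<R}U_se^{is\theta}\Big|^2$$
are positive and tend uniformly to $w$. Concatenate independent copies of $U$, and shift by an independent $\tau$ uniform on $\{0,\dots,R-1\}$. The resulting law is ergodic, has density $w_R$, and tends to $P$ in $\mathcal K$. Ergodicity is a $G_\delta$ property in the weak topology [12], so the ergodic laws are residual in $\mathcal K$. From now on let $P$ be ergodic.

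Given a stationary $\pm1$ valued process $Z$, take a *single* block $U$ and a shift $\tau$, with $Z,U,\tau$ independent. Put
$$Y_{Ri+s}=Z_iU_s\quad(0\le s<R),\qquad X_n=Y_{n+\tau}.\tag{2.4}$$
This process is stationary and symmetric. Since $Z_iU$ has the law of $U$, its marginals of length $K$ are within $K/R$ of those of $P$. If $Z$ has spectral measure $\nu$, then $X$ has the spectral measure $\mu$ given by
$$\int f\,d\mu=\int\frac1R\sum_{\theta:\,R\theta=y}f(\theta)w_R(\theta)\,\nu(dy).\tag{2.5}$$
In particular, if $\nu$ has density $v$, then $\mu$ has density $w_R(\theta)v(R\theta)$.

II. *The two laws.* Let $\xi$ and $\phi$ be independent and uniform on $(0,\pi)$ and $(0,2\pi)$. Take
$$Z_n=\operatorname{sign}\cos(n\xi+\phi).$$
Given $\xi=x$, this process is stationary with spectral measure
$$\nu_x=\sum_{l\in\mathbb Z\text{ odd}}\frac4{\pi^2l^2}\,\delta_{lx}.\tag{2.6}$$
The average $E\nu_\xi$ is Lebesgue measure. Let $Q_R$ be the law of (2.4) for this $Z$. Its spectral density is $w_R$. Its conditional spectral measure given $\xi=x$ is the measure $\mu_x$ obtained from $\nu_x$ by (2.5).

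Proposition 2 in the Appendix provides a continuous even function $v$, with $\int v=1$ and $\|v-1\|_\infty<1/(2R)$, and an integer $N(\xi)\ge R$, such that $w'_R(\theta)=w_R(\theta)v(R\theta)$ satisfies
$$E\,\frac1{N(\xi)}\sum_{n=1}^{N(\xi)}\int\Big(|F_n[w_R]-F[w_R]|^2+|F_n[w'_R]+F[w_R]|^2\Big)d\mu_\xi<\frac1{2R}.\tag{2.7}$$
Thus, at the frequencies present in the sample, the perturbation reverses the sign of the filter.

To realize $v$, choose $\xi'$ with density $1+2R(v-1)$ relative to the uniform law on $(0,\pi)$, and an independent uniform phase $\phi'$. Then choose conditionally independent signs with means $\cos(n\xi'+\phi')$. Their covariance at lag $n\ne0$ is $R\hat v(n)$. Let $Z'$ be this process with probability $1/R$, and $Z$ otherwise. Then $Z'$ has spectral density $v$.

Let $Q'_R$ be the law of (2.4) for $Z'$. Its density is $w'_R$. Both $Q_R$ and $Q'_R$ tend to $P$ in $\mathcal K$, and their total variation distance is at most $1/R$.

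III. *Proof of (2.2).* Let $D^{(r)}$, $\sigma_r$ and $\sigma$ be computed from $P$, and write $D^Q=X-L^Q$. We evaluate all these sequences on the process built from $Z$, whose law is $Q_R$.

Since $\log w_R\to\log w$ uniformly, $F[w_R]\to F[w]$ in $L^2$. By (2.1),
$$E\int|F_r[w]-F[w_R]|^2d\mu_\xi=\int|F_r[w]-F[w_R]|^2w_R\longrightarrow\sigma_r^2-\sigma^2 .$$
Conditioning on $\xi$ and using (2.7) and Minkowski's inequality, we get
$$\begin{aligned}\limsup_{R\to\infty}E[D^{Q_R}-D^{(r)}]_{N(\xi)}^2&\le\sigma_r^2-\sigma^2,\\ \limsup_{R\to\infty}E[D^{Q'_R}+D^{(r)}]_{N(\xi)}^2&\le\sigma_r^2-\sigma^2 .\end{aligned}\tag{2.8}$$

We also claim that $[D^{(r)}]_{N(\xi)}\to\sigma_r$ in probability. Let $T$ be the shift, $f=(D_0^{(r)})^2$ and $f_M=M^{-1}\sum_{i<M}f\circ T^i$. By the maximal ergodic inequality,
$$Q_R\Big(\sup_N\frac1N\sum_{n=1}^N|f_M-\sigma_r^2|\circ T^n>y\Big)\le\frac1yE_{Q_R}|f_M-\sigma_r^2|\longrightarrow\frac1yE_P|f_M-\sigma_r^2| .$$
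The limit is small for large $M$ because $P$ is ergodic. The averages of $f$ and $f_M$ over $N$ steps differ by $O(M/N)$, and $N(\xi)\ge R$. This proves the claim.

Now
$$[L^{Q_R}-L^{Q'_R}]_N\ge2[D^{(r)}]_N-[D^{Q_R}-D^{(r)}]_N-[D^{Q'_R}+D^{(r)}]_N .$$
Take $N=N(\xi)$, let $R\to\infty$, and then let $r\to\infty$. We find that $P$ is $c$-unstable for every $c<\sigma$. Proposition 1(b) in the Appendix gives (2.2) on a residual set.

IV. *Proof of (2.3).* For rational $c>0$ and integers $r,K\ge1$, put
$$C_Q=\{x:[D^Q+D^{(r),Q}]_N\ge c\text{ for all }N\ge K\},$$
where both errors are computed from $Q$. By Proposition 1(a), all the functions $Q\mapsto Q(C_Q)$ are continuous at each point of one residual set. Let $P$ be an ergodic law in this set.

Since $D^{(r),Q'_R}\to D^{(r),P}$ uniformly, (2.8) and Markov's inequality give
$$P(C_P)=\lim_RQ'_R(C_{Q'_R})=\lim_RQ_R(C_{Q'_R})\le(\sigma_r^2-\sigma^2)/c^2 .$$
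Letting $K\to\infty$, we get the same bound for $P(\liminf_N[D+D^{(r)}]_N>c)$. By the ergodic theorem, $[D^{(r)}-D^\infty]_N^2\to\sigma_r^2-\sigma^2$. Letting $r\to\infty$ and then $c\to0$, we obtain
$$\liminf_{N\to\infty}[D+D^\infty]_N=0\quad\text{a.s.}\tag{2.9}$$
Since $L-L^\infty=2D^\infty-(D+D^\infty)$ and $[D^\infty]_N\to\sigma$, this gives (2.3).

Finally, a residual set meets every neighborhood of the law of fair coin tossing. This gives the last assertion. ∎

**Remark 1.** Suppose that $w_P$ is close to $1$. Then $EL_n^2\le E(L_n^\infty)^2=1-\sigma^2$ is small for all $n$. Nevertheless, by (2.9), almost every path has arbitrarily long initial segments on which $L_n$ is close in mean square to $2X_n$.

## 3. The constants cannot be improved

Let $\sigma_*^2=E\big(X_0-E(X_0|X_{-\infty}^{-1})\big)^2$.

**Theorem 2.** *Let $p=2$, and let $\{X_n\}$ be stationary and ergodic with $EX_0^2<\infty$. Then almost surely*
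$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N(X_n-L_n)^2=\sigma^2 .\tag{3.1}$$
*Moreover, for the scheme $\hat h$ of (1.1), almost surely*
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N(\hat h_n-L_n)^2=\sigma^2-\sigma_*^2,\qquad \limsup_{N\to\infty}\frac1N\sum_{n=1}^N(L_n-L_n^\infty)^2\le4\sigma^2 .\tag{3.2}$$

*Proof.* If some $\sigma_n$ vanishes, then $D_n=0$ from that point on, and (3.1) is clear. In steps I–III assume that all $\sigma_n$ are positive.

For an interval $I$ of integers, let $X_I=(X_i)_{i\in I}$ and $\Gamma_I=EX_IX_I^{\mathsf T}$. Put
$$S(I)=X_I^{\mathsf T}\Gamma_I^{-1}X_I=\sup_{a\ne0}\frac{(a^{\mathsf T}X_I)^2}{a^{\mathsf T}\Gamma_Ia}.$$
The last expression shows that $S(I)$ increases with $I$. By Gram–Schmidt orthogonalization,
$$S_N:=S([0,N))=\sum_{n<N}\frac{D_n^2}{\sigma_n^2},\qquad d_N:=\frac1N\log\det\Gamma_{[0,N)}=\frac1N\sum_{n<N}\log\sigma_n^2 .$$

I. *A covering estimate.* Fix integers $a\ge2$ and $0\le k_0\le K$, and put $r=a2^{k_0}$ and $n=a2^K$. Call an interval $[ia2^k,(i+1)a2^k)\subset[0,n)$ with $k_0\le k\le K$ a *block*. Given $y>0$, let $B^+$ be the union of the blocks with $S(I)>y|I|$. Let $B^-$ be the union of those with $S(I)<y|I|$. We claim that
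$$\begin{aligned}P\big(S_{(a-1)2^k}>ya2^k\text{ for some }k\in[k_0,K]\big)&\le2aE|B^+|/n,\\ P\big(S_{(a+1)2^k}<ya2^k\text{ for some }k\in[k_0,K]\big)&\le2aE|B^-|/n .\end{aligned}\tag{3.3}$$

Let $k(t)$ be the least $k\in[k_0,K]$, if there is one, for which the inequality in question holds for the interval starting at $t$. In the first case let $T_k$ consist of the first $2^k$ points of each block of length $a2^k$. In the second case let it consist of the $2^k$ points immediately preceding each such block. In both cases $|T_k|=n/a$.

If $t\in T_{k(t)}$, then by monotonicity of $S$ the associated block is one of those forming $B^\pm$. Hence $t$ lies in a maximal such block $I$, or among the $|I|$ points preceding it. So there are at most $2|B^\pm|$ such $t$. By stationarity, their expected number is $n/a$ times the probability in (3.3). This proves the claim.

Let $\Pi^\pm$ be the partition of $[0,n)$ consisting of the maximal blocks among those forming $B^\pm$, together with the blocks of length $r$ outside $B^\pm$. Put $\Delta=d_r-d_n$. By Proposition 3 in the Appendix, the quantity $V=n^{-1}E\sum_{I\in\Pi^\pm}S(I)$ satisfies
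$$V\le2+2\Delta,\qquad\text{and}\qquad|V-1|\le3\sqrt\Delta\ \text{ if }\Delta<1.\tag{3.4}$$

II. *The case $\sigma>0$.* Take $y=1\pm\eta$, where $0<\eta<1$. Then
$$\eta|B^\pm|\le\pm\Big(\sum_{I\in\Pi^\pm}S(I)-n\Big)+\sum_{\text{blocks }I,\ |I|=r}|S(I)-r| .$$
For large $r$, (3.4) gives
$$\eta E|B^\pm|/n\le3\sqrt{d_r-\log\sigma^2}+E|S_r/r-1| .$$
The right side does not depend on $K$. It tends to zero as $k_0\to\infty$, by the $L^1$ ergodic theorem and the convergence $D_j/\sigma_j-D_j^\infty/\sigma\to0$ in $L^2$.

Apply (3.3) with $a=b+1$ and with $a=b-1$. Almost surely, for every integer $b\ge3$, all limit points of $S_{b2^k}/(b2^k)$ lie in $[1-1/b,1+1/b]$. For fixed $b_0$, every large $N$ lies between $b2^k$ and $(b+1)2^k$ for some $k$ and some $b\in[b_0,2b_0)$. Since $S_N$ increases and $b_0$ is arbitrary, $S_N/N\to1$. As $\sigma_j\to\sigma$, (3.1) follows.

III. *The case $\sigma=0$.* Normalize so that $\sigma_0=1$, and take $a=2$, $k_0=0$. Since $y|B^+|\le\sum_{I\in\Pi^+}S(I)$, (3.3) and (3.4) give
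$$P\Big(\max_{k\le K}2^{-k}S_{2^k}>y\Big)\le\frac{16}y\big(1-\log\sigma_{2^{K+1}}^2\big).\tag{3.5}$$
Put $W_k=2^{-k}\sum_{2^k\le i<2^{k+1}}D_i^2$. Then
$$EW_k\le\sigma_{2^k}^2,\qquad W_k\le\sigma_{2^k}^2\,2^{-k}S_{2^{k+1}} .$$
The sets $J_j=\{k:2^{-j-1}<\sigma_{2^k}^2\le2^{-j}\}$, $j\ge0$, are finite intervals. Use Markov's inequality for the last two elements of $J_j$. For the others use (3.5) with $K=\max J_j-1$. This gives
$$P\Big(\max_{k\in J_j}W_k>y\Big)\le\frac{2+32(j+2)}{2^jy}.$$
By the Borel–Cantelli lemma $W_k\to0$ almost surely, and (3.1) follows.

IV. *Proof of (3.2).* The second assertion follows from $L-L^\infty=D^\infty-D$ and the triangle inequality.

For the first, put $m_n=E(X_n|X_{-\infty}^{n-1})$, $\zeta_n=X_n-m_n$ and $c_n=m_n-L_n$. Thus $D_n=\zeta_n+c_n$. The variable $c_n$ is measurable with respect to the past, $\sup_nEc_n^2<\infty$, and $\limsup_N[c]_N\le\sigma+\sigma_*$ by (3.1).

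Let $\zeta'_n$ be $X_n1_{\{|X_n|\le M\}}$ minus its conditional expectation given $X_{-\infty}^{n-1}$. The martingale $\sum_nc_n\zeta'_n/n$ is bounded in $L^2$, so $N^{-1}\sum_{n\le N}c_n\zeta'_n\to0$ by Kronecker's lemma. By the ergodic theorem, $\lim_N[\zeta-\zeta']_N$ tends to zero as $M\to\infty$. The Cauchy–Schwarz inequality now gives $N^{-1}\sum_{n\le N}c_n\zeta_n\to0$. Hence $[c]_N^2\to\sigma^2-\sigma_*^2$.

Maker's theorem [7] states that $N^{-1}\sum_{n\le N}f_n\circ T^n\to0$ almost surely if $f_n\to0$ almost surely and $E\sup_n|f_n|<\infty$. By Doob's inequality it applies to $f_n=(E(X_0|X_{-n}^{-1})-m_0)^2$. Together with (1.1), it gives $[\hat h-m]_N\to0$. Since $\hat h-L=(\hat h-m)+c$, the proof is complete. ∎

**Remark 2.** Over stationary ergodic processes with $EX_0^2\le1$, the minimax value of the almost sure error $\limsup_N[h-L]_N^2$ is therefore exactly $1$, and $\hat h$ attains it. For every $\delta>0$, the value is still $1$ over the ergodic laws in $\mathcal K$ with $\|w_P-1\|_\infty<\delta$.

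## 4. Boundedness is not enough when $p\ne2$

Let $\mathcal A=\{0,\pm1,\pm2\}$, and give the set of stationary laws on $\mathcal A^{\mathbb Z}$ the weak topology.

**Theorem 3.** *Let $1<p<\infty$, $p\ne2$, and let $h$ be any scheme. There is a residual set of stationary laws on $\mathcal A^{\mathbb Z}$, all of them ergodic, whose best linear predictors in $L^p$ satisfy*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N|h_n-L_n|^p=\infty,\qquad \limsup_{N\to\infty}\frac1N\sum_{n=1}^N|X_n-L_n|^p=\infty\quad\text{a.s.}$$

*Proof.* The second assertion follows from the first with $h=0$. The laws giving positive mass to every cylinder form a dense $G_\delta$ set, which is completely metrizable. The ergodic laws are residual [12]. By Proposition 1(b), it suffices to show that within the space of fully supported laws every $P$ is $c$-unstable for every $c$.

Fix $P$ and a large integer $R$. Put $\eta=1/R$ and $G=R^2$.

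I. *Weak signals in skewed noise.* Let $\varepsilon$ take the values $1$ and $-2$ with probabilities $2/3$ and $1/3$, so that $E\varepsilon=0$. Proposition 4 in the Appendix gives a symmetric, jointly stationary pair $(A,b)$ of $q$-periodic random sequences. Here $A$ is bounded, $b_t\in\{0,\pm1\}$, and $b\equiv0$ with probability at least $1-\eta$. The frequencies of $A$ are nonzero and are split into sets $S_0,\dots,S_m$, with Fourier projections $\Pi_0,\dots,\Pi_m$.

Let $\mathcal V_k$ be the space of variables $(MA)_0$, where $M$ is a real convolution operator whose multiplier is supported on $S_0\cup\dots\cup S_k$. If $\varepsilon$ is independent of $(A,b)$, the best approximations $(M_kA)_0\in\mathcal V_k$ to $\varepsilon b_0$ satisfy
$$\Pr\Big(\max_k\frac1q\sum_{t=1}^q|(M_kA)_t|^p>G^p\Big)>1-3\eta .\tag{4.1}$$

For small $\lambda_0,\dots,\lambda_m\ge0$, the sequence $A^\lambda=\sum_i\lambda_i\Pi_iA$ is bounded by $1$. Given $(A,b)$, choose the following variables independently: copies $\varepsilon_t$ of $\varepsilon$, Bernoulli variables $J_t$ with mean $\kappa$, and signs $V_t$ with mean $A_t^\lambda$. Put
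$$Z_t^\pm=J_tV_t\pm(1-J_t)\varepsilon_tb_t\in\mathcal A .$$
For either sign, given $(A,b)$, the $Z_t^\pm$ are independent and nondegenerate, with means $\kappa A_t^\lambda$. The law of $(A,Z^\pm)$ is symmetric, and $Z^+=Z^-$ when $b\equiv0$.

Choose $\delta>0$ with $2(m+1)(2\delta)^p<\eta$. We have $\|Z_0^\pm\mp\varepsilon_0b_0\|_p\le3\kappa^{1/p}$ for all $\lambda$. By $(*)$, we can fix $\kappa\in(0,1)$ so that, for all $k$ and $\lambda$, the best approximation to $Z_0^\pm$ from $\mathcal V_k$ is within $\delta$ of $\pm(M_kA)_0$ in $L^p$.

Take a block $U$ of length $R$ from $P$ and a uniform shift $\tau\in\{0,\dots,R-1\}$, independently of each other and of the above. Put
$$Y^\pm_{Ri}=Z_i^\pm,\qquad Y^\pm_{Ri+s}=U_s\quad(0<s<R),\qquad X_n^\pm=Y^\pm_{n+\tau}.$$
Let $Q^\pm$ be the law of $X^\pm$, and let $L^\pm$ be its sequence of predictors. Define $g^{k,\pm}$ in the same way as $X^\pm$, with $\pm M_kA$ in place of $Z^\pm$.

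II. *The predictor from the infinite past.* Suppose that $\lambda_0,\dots,\lambda_k$ are positive and the other $\lambda_i$ vanish. We omit the sign $\pm$. We claim that $L_0^\infty$ equals $X_0$ on $\{\tau\ne0\}$, and equals the best approximation to $Z_0$ from $\mathcal V_k$ on $\{\tau=0\}$.

Given $(MA)_0\in\mathcal V_k$, define the real periodic sequence
$$\beta_j=1+\sum_{i\le k}\sum_{\chi\in S_i}\frac{M(\chi)}{\kappa\lambda_i}\chi(j).$$
Its mean is $1$. By orthogonality of characters and the law of large numbers, the averages $n^{-1}\sum_{j=1}^n\beta_jX_{-Rj}$ converge in $L^p$. The limit is $X_0$ on $\{\tau\ne0\}$ and $(MA)_0$ on $\{\tau=0\}$. So the proposed predictor belongs to the closed span of the past.

Conversely, on $\{\tau=0\}$ any finite linear combination of the past has the form $d(U)+\sum_{j\ge1}a_jZ_{-j}$. Apply Jensen's inequality given $(A,b,U,Z_0)$. Then use convexity and the symmetry of $(A,Z)$, which is independent of $U$. This gives
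$$\Big\|Z_0-d(U)-\sum_ja_jZ_{-j}\Big\|_p\ge\Big\|Z_0-d(U)-\kappa\sum_ja_jA_{-j}^\lambda\Big\|_p\ge\Big\|Z_0-\kappa\sum_ja_jA_{-j}^\lambda\Big\|_p .$$
The last sum belongs to $\mathcal V_k$, which proves the claim.

By uniform convexity of $L^p$, $\|L_n-L_n^\infty\|_p\to0$. Hence, for all sufficiently large $N_k$ and both signs,
$$E[L^\pm-g^{k,\pm}]_{N_k}^p<(2\delta)^p .\tag{4.2}$$

III. *The choice of scales.* Each coordinate of $X^\pm$ is one of the conditionally independent, nondegenerate variables $Z_i^\pm$ with probability $1/R$. The coordinates are therefore linearly independent. By $(*)$, for fixed $N_k$ the left side of (4.2) is continuous in $\lambda$.

Choose $\lambda_0,N_0,\lambda_1,N_1,\dots,\lambda_m,N_m$ in this order. Take each $\lambda_k>0$ so small that the earlier inequalities (4.2) remain true. Then take for $N_k$ a multiple of $Rq$ satisfying (4.2). In the end (4.2) holds for all $k$.

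By Markov's inequality, with probability at least $1-\eta$ all the quantities $[L^\pm-g^{k,\pm}]_{N_k}$ are at most $1$. Also,
$$[g^{k,+}-g^{k,-}]_{N_k}^p=\frac{2^p}{Rq}\sum_{t=1}^q|(M_kA)_t|^p ,$$
and $X^+=X^-$ with probability at least $1-\eta$. Thus (4.1) gives
$$Q^+\Big(\max_k[L^{Q^+}-L^{Q^-}]_{N_k}>2R-2\Big)>1-5/R .$$
This strict inequality involves finitely many coordinates. By $(*)$, it persists when both laws are mixed with a sufficiently small weight of the uniform product law, which makes them fully supported. Their total variation distance is at most $1/R$, and both tend weakly to $P$ as $R\to\infty$. So $P$ is $c$-unstable for every $c$. ∎

## Appendix

**Proposition 1.** *Let $\mathcal A\subset\mathbb R$ be finite and $1<p<\infty$. Let $\mathcal M$ be a complete metric space of stationary laws on $\mathcal A^{\mathbb Z}$ in which convergence implies weak convergence. Assume that the coordinates are linearly independent under each of these laws.*

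(a) *If $C\subset\mathcal M\times\mathcal A^{\mathbb Z}$ is closed, with sections $C_P$, then $P\mapsto P(C_P)$ is continuous at every point of a residual set.*

(b) *For every scheme $h$ there is a residual set of laws $P$ such that, for every $c>0$ for which $P$ is $c$-unstable, $\limsup_N[h-L^P]_N\ge c$ holds $P$-almost surely.*

*Proof.* By the portmanteau theorem applied to $\delta_P\times P$, the function in (a) is upper semicontinuous. Its points of continuity are therefore residual.

For (b), let $c>0$ be rational and $K\ge1$. The sets
$$C_P=\{x:[h-L^P]_N\le c\text{ for all }N\ge K\}$$
are the sections of a closed set. Let $P$ be a point of continuity in (a) for all these $c$ and $K$. Suppose that $P$ is $c$-unstable, with laws $Q_R,Q'_R$ as in Definition 1.

The triangle inequality gives $Q_R(C_{Q_R}\cap C_{Q'_R})\to0$. The portmanteau theorem applied to $\delta_{Q_R}\times\delta_{Q'_R}\times Q_R$ gives
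$$\limsup_RQ_R(C_{Q_R}\cup C_{Q'_R})\le P(C_P).$$
Since $Q_R-Q'_R\to0$ in total variation, it follows that
$$2P(C_P)=\lim_R\big(Q_R(C_{Q_R})+Q'_R(C_{Q'_R})\big)\le P(C_P).$$
So $P(C_P)=0$ for every $K$. This proves (b) for rational $c$. Approximation from below gives the general case. ∎

The next proposition adapts the construction of Denisov [4, 5]. We need to turn the argument by $\pi$ at many harmonics of the same frequency at once.

**Proposition 2.** *Let $w$ be continuous, even and strictly positive, let $R\ge1$ be an integer, and let $\delta>0$. Define $\mu_x$ from (2.6) by (2.5), with $w$ in place of $w_R$. Let $\xi$ be uniform on $(0,\pi)$. There are a continuous even $v$, with $\int v=1$ and $\|v-1\|_\infty<\delta$, and a measurable integer valued function $N(\xi)\ge R$, such that $w'(\theta)=w(\theta)v(R\theta)$ satisfies*
$$E\,\frac1{N(\xi)}\sum_{n=1}^{N(\xi)}\int\Big(|F_n[w]-F[w]|^2+|F_n[w']+F[w]|^2\Big)d\mu_\xi<\delta .$$

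*Proof.* Fix an odd integer $J$. The constants in $O(\cdot)$ may depend on $J$, $w$ and $R$. For $0\le t\le\pi$ put
$$B_t(\theta)=\sum_{l=1,3,\dots,J}\ \sum_{j\in\mathbb Z}1_{\{|\theta+2\pi j|<lt\}} .$$
This is an even, integer valued step function. It increases with $t$ and is at most $J^2$. Its conjugate function is
$$\tilde B_t(\theta)=\frac1\pi\sum_{l=1,3,\dots,J}\log\left|\frac{\sin((\theta+lt)/2)}{\sin((\theta-lt)/2)}\right| .$$

For large $m$, put $c=2\pi^2/\log m$, $t_k=\pi k/m$ and $k(x)=\lceil mx/\pi\rceil$. The variable $m(t_{k(\xi)}-\xi)/\pi$ is uniform on $(0,1)$. Take $t=t_{k(\xi)}$ and $\theta=j\xi$, where $j\le J$ is positive and odd. The denominator with $l=j$ contributes $\pi^{-1}\log m$, up to a term bounded in probability. All the other sines converge almost surely to nonzero limits. Since $\tilde B_t$ is odd, as $m\to\infty$,
$$\exp\big(\tfrac i2c\tilde B_{t_{k(\xi)}}(j\xi)\big)\to-1\quad\text{in probability, for odd }j,\ |j|\le J.\tag{A.1}$$

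For $1\le k\le m$ choose continuous even functions $\rho_k$ with
$$0\le\rho_k\le\big(1-\exp(-c(B_{t_k}-B_{t_{k-1}}))\big)^{1/2}.$$
Take them so close to these upper bounds in $L^2$ that $A_k=-\sum_{j\le k}\log(1-\rho_j^2)$ satisfies $\|A_k-cB_{t_k}\|_2\le1/m$ for all $k$. The increments of $B_t$ are nonnegative integers, so $\sum_k\rho_k\le J^2\sqrt c$.

Let $T_1,\dots,T_m$ be large integers, to be chosen successively. Put $v_0=1$ and
$$v_k=v_{k-1}\frac{1-\rho_k^2}{|1-\rho_ke^{iT_k\theta}|^2}=v_{k-1}\sum_{j\in\mathbb Z}\rho_k^{|j|}e^{ijT_k\theta},\qquad H_k=\log(1-\rho_ke^{iT_k\theta}).$$
The $v_k$ are continuous and even, and
$$\log v_k=-A_k-2\sum_{j\le k}\operatorname{Re}H_j=O(\sqrt c)$$
uniformly.

Let $T_k\to\infty$ with the earlier choices fixed. By the Riemann–Lebesgue lemma, $v_k\to v_{k-1}$ weakly. Also, the part of $H_k=-\sum_{j\ge1}\rho_k^je^{ijT_k\theta}/j$ with nonpositive frequencies tends to zero in $L^2$. We may therefore require that the conjugate function of $\operatorname{Re}H_k$ be within $m^{-2}$ of $\operatorname{Im}H_k$ in $L^2$. Since $\sum_k|H_k|=O(\sqrt c)$, the definition of $F$ gives
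$$\big|F[v_k]-\exp(\tfrac i2c\tilde B_{t_k})\big|\le O(\sqrt c)+r_k,\qquad\|r_k\|_2=O(1/m).$$
As $E\nu_\xi$ is Lebesgue measure,
$$E\int r_{k(\xi)}^2\,d\nu_\xi\le\sum_k\|r_k\|_2^2=O(1/m).$$
With (A.1), we obtain as $m\to\infty$
$$E\int|F[v_{k(\xi)}]+1|^2d\nu_\xi\le\sum_{|l|>J}\frac{16}{\pi^2l^2}+o(1).\tag{A.2}$$

Put $w_k(\theta)=w(\theta)v_k(R\theta)$. Then $F[w_k](\theta)=F[w](\theta)F[v_k](R\theta)$. By (2.1) and (2.5), for almost every $x$,
$$\int|F[w_k]+F[w]|^2d\mu_x=\exp\Big(\int\log w\Big)\int|F[v_k]+1|^2d\nu_x .\tag{A.3}$$

After choosing $T_k$, use (2.1) to choose $N_k\ge R$ with
$$\frac1{N_k}\sum_{n=1}^{N_k}\Big(\|F_n[w]-F[w]\|_2^2+\|F_n[w_k]-F[w_k]\|_2^2\Big)<m^{-2}.\tag{A.4}$$
The polynomial $F_n$ depends continuously on finitely many Fourier coefficients of the weight. So we can take $T_{k+1},\dots,T_m$ successively so large that (A.4) remains true with $F_n[w_m]$ in place of $F_n[w_k]$.

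Set $v=v_m/\int v_m$ and $N(\xi)=N_{k(\xi)}$. Then $F_n[w']=F_n[w_m]$ and $\|v-1\|_\infty=O(\sqrt c)$. The measure $E\mu_\xi$ has the bounded density $w$. Hence, after summing over $k$, the errors in (A.4) contribute $O(1/m)$ to the expectation in the proposition. The rest is controlled by (A.2) and (A.3). It remains to take $J$ large and then $m$ large. ∎

**Proposition 3.** *In the notation of Section 3, assume that all $\sigma_j$ are positive. Let $n=r2^K$, and call the intervals $[ir2^k,(i+1)r2^k)\subset[0,n)$, $0\le k\le K$, blocks. Let $\Pi$ be a random partition of $[0,n)$ into blocks, which may depend on the process in any measurable way. Put*
$$V=\frac1nE\sum_{I\in\Pi}S(I),\qquad\Delta=d_r-d_n\ge0 .$$
*Then $V\le2+2\Delta$. If $\Delta<1$, then also $|V-1|\le3\sqrt\Delta$.*

*Proof.* For each block $I$ put
$$H_I=E\big(X_IX_I^{\mathsf T};\ I\text{ is contained in a member of }\Pi\big).$$
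Define $H_I^-$ in the same way with strict containment. Then $0\le H_I^-\le H_I\le\Gamma_I$ as quadratic forms. We have $H_I^-=0$ for $I=[0,n)$, and $H_I=\Gamma_I$ when $|I|=r$. If the block $I'$ is one half of the block $I$, then $H_{I'}^-$ is the corresponding principal submatrix of $H_I$.

For $s>-1$ consider
$$\Sigma=\sum_I\big(\log\det(\Gamma_I+sH_I)-\log\det(\Gamma_I+sH_I^-)\big).$$
Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. So the first term for a block is at most the sum of the subtracted terms for its two halves. Telescoping gives
$$\Sigma\le\sum_{|I|=r}\log\det((1+s)\Gamma_I)-\log\det\Gamma_{[0,n)}\le n(s+\Delta).$$

On the other hand, by concavity of $\log\det$, the summand for $I$ is at least
$$s\operatorname{tr}\big((H_I-H_I^-)(\Gamma_I+sH_I)^{-1}\big)\ge\frac s{1+s}\operatorname{tr}\big((H_I-H_I^-)\Gamma_I^{-1}\big)=\frac s{1+s}E\big(S(I);\,I\in\Pi\big).$$
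The inequality here follows by comparing $\Gamma_I+sH_I$ with $(1+s)\Gamma_I$, and it holds for both signs of $s$.

Thus $sV\le(1+s)(s+\Delta)$. Taking $s=1$ gives the first bound. Taking $s=\pm\sqrt\Delta$, or letting $s\to0$ from both sides if $\Delta=0$, gives the second. ∎

In the last proposition, norms and inner products on $\mathbb Z_q$ refer to normalized counting measure. We use the same letter for a convolution operator and its multiplier.

**Proposition 4.** *Let $1<p<\infty$, $p\ne2$, $0<\eta<1/3$ and $G>0$. There are an integer $q$, disjoint sets $S_0,\dots,S_m$ of nontrivial characters of $\mathbb Z_q$, each closed under conjugation, and a jointly stationary pair $(A,b)$ of real $q$-periodic random sequences, with the following properties.*

(a) *The sequence $A$ is uniformly bounded and has its frequencies in $\bigcup_iS_i$. Also $b_t\in\{0,\pm1\}$, $\Pr(b\equiv0)\ge1-\eta$, and $(-A,-b)$ has the law of $(A,b)$.*

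(b) *With $\varepsilon$, $\mathcal V_k$ and $M_k$ defined as in Section 4, (4.1) holds.*

*Proof.* Write $\psi(y)=|y|^{p-1}\operatorname{sign}y$.

I. *A moving singularity.* We construct a process $(Y_s)_{0\le s\le1}$ in $L^p$, with symmetric law, such that
$$E\psi(Y_s)Y_t=e^{-|s-t|},\qquad\Pr\Big(\lim_{m\to\infty}\max_{0\le k\le m}|Y_{k/m}|=\infty\Big)\ge1-\eta .\tag{A.5}$$

Let $f$ be positive, even, of period $1$, smooth off the integers, and equal to $\log\log(1/|y|)$ near $0$. Near $0$, both $f$ and $f^{p-1}$ have first derivative $O(1/|y|)$ and second derivative $O(1/y^2)$. Their $j$th Fourier coefficients are therefore $O(1/|j|)$. To see this, integrate the cosine integral by parts, split it at $1/|j|$, and integrate by parts again on the outer piece.

Let $\xi$ be uniform on $(0,1)$. The continuous even function $\Phi(s)=Ef(\xi)^{p-1}f(\xi+s)$ has Fourier coefficients $O(1/(1+j^2))$ on $\mathbb R/2\mathbb Z$. The function $e^{-|s|}$, $|s|\le1$, has the coefficients
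$$\frac{1-(-1)^je^{-1}}{1+\pi^2j^2}.$$
Hence, for small $c>0$, the function $C(s)=e^{-|s|}-(1-\eta)c^p\Phi(s)$ has positive Fourier coefficients.

Let $W$ be a centered stationary Gaussian process with covariance proportional to $C$, scaled so that $\eta E|W_0|^p=C(0)$. Gaussian regression gives $\eta E\psi(W_s)W_t=C(s-t)$. With probability $\eta$ let $Y=W$. Otherwise let $Y_s=\pm cf(\xi+s)$, with one fair random sign. This gives (A.5).

II. *Nearly equal functions with disjoint spectra.* Let $\omega_0,\dots,\omega_m>0$ have sum $1$. We construct a sequence of real functions $u$ on cyclic groups $\mathbb Z_q$, such that $\|u\|_p=1$, $u$ has mean zero, and $|u|$ is constant on its support. We also partition the spectrum of $u$ into sets $S_i$, closed under conjugation, whose Fourier projections satisfy
$$\|\Pi_iu-\omega_iu\|_p\to0\qquad(0\le i\le m).\tag{A.6}$$

Let $\ell\equiv1\pmod4$ be prime, and let $\chi$ be the Legendre symbol modulo $\ell$. Let $\Lambda$ be the operator on $\mathbb Z_\ell$ with multiplier $\chi(j)$ at $j\ne0$ and $1$ at $j=0$. The evaluation of the quadratic Gauss sum gives
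$$\Lambda1_{\{0\}}=\ell^{-1/2}\chi+\ell^{-1},\qquad\Lambda\chi=\ell^{1/2}1_{\{0\}}-\ell^{-1/2}.$$
Take $u_\ell=1_{\{0\}}$ if $p>2$, and $u_\ell=\chi$ if $p<2$. In both cases
$$\|\Lambda u_\ell\|_p/\|u_\ell\|_p=O\big(\ell^{-|1/2-1/p|}\big).$$
So each of the complementary Fourier projections $(I\pm\Lambda)/2$ sends $u_\ell$ to $u_\ell/2$, up to a small relative error.

Take the tensor product over $d$ distinct large primes of this kind. This gives $2^d$ complementary projections, each sending the product function to $2^{-d}$ times itself, up to an arbitrarily small relative error. Group the projections into $m+1$ classes with proportions close to the $\omega_i$. Finally, tensor with the nontrivial character of $\mathbb Z_2$ and normalize. The product group is cyclic. Letting $d$ and then the primes grow gives (A.6).

Let $\nu$ be the probability measure on the characters that is proportional to $|\hat u|^2$. Since $\psi(u)=u/\|u\|_2^2$, every real convolution operator $M$ satisfies
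$$\langle Mu,\psi(u)\rangle=\int M\,d\nu .\tag{A.7}$$
In particular, $\nu(S_i)\to\omega_i$.

III. *The construction.* Let $\zeta_1,\zeta_2$ be standard normal variables, independent of each other and of $\varepsilon$. For $e^{-1}\le t\le1$, $\alpha\in\mathbb R$ and $s\ge0$, put
$$K_t(\alpha,s)=\eta E\big|\varepsilon-\alpha|\zeta_1|-s\zeta_2\big|^p+(1-\eta)|\alpha/t|^p .$$
This function tends to infinity with $|\alpha|+s$ and is strictly increasing in $s$. On the cone $s\ge|\alpha|\sqrt{1/t-1}$ it therefore has the unique minimizer $\big(t\beta_t,\sqrt{t(1-t)}\,|\beta_t|\big)$, where $\beta_t$ minimizes the strictly convex function
$$\beta\mapsto\eta E\big|\varepsilon-\beta\big(t|\zeta_1|+\sqrt{t(1-t)}\,\zeta_2\big)\big|^p+(1-\eta)|\beta|^p .$$
The derivative at $0$ is a nonzero multiple of $E\psi(\varepsilon)=(2-2^{p-1})/3$, which is not zero since $p\ne2$. Thus $\beta_t\ne0$. By $(*)$, $\beta_t$ is continuous in $t$, so $\beta_*=\min_t|\beta_t|>0$. Using (A.5), fix $m$ with
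$$\Pr\Big(\beta_*\max_k|Y_{k/m}|>2G\Big)>1-2\eta .\tag{A.8}$$

Put $t_k=e^{k/m-1}$. Let $\omega_0=t_0$ and $y_0=Y_0$. For $1\le i\le m$ let $\omega_i=t_i-t_{i-1}$ and $y_i=Y_{i/m}-Y_{(i-1)/m}$. By (A.5),
$$\|Y_{k/m}\|_p=1,\qquad E\psi(Y_{k/m})y_i=\omega_i/t_k\quad(i\le k).\tag{A.9}$$
Take $u$, $S_i$ and $\nu$ from step II for these weights. Define $(A,b)$ as a mixture of two cases.

* With probability $\eta$, let $A$ be the centered stationary Gaussian sequence on $\mathbb Z_q$ with spectral measure $\nu$, and let $b_j=\operatorname{sign}A_j$.
* With probability $1-\eta$, let $b\equiv0$ and $A_j=\sum_i(y_i/\omega_i)(\Pi_iu)(\theta+j)$, where $\theta$ is uniform on $\mathbb Z_q$ and independent of $Y$.

All of (a) holds except boundedness, which we arrange at the end.

IV. *The best approximations.* Fix $k$, and write $t=t_k$ and $S=S_0\cup\dots\cup S_k$. For $M$ supported on $S$, put
$$\alpha=\int M\,d\nu,\qquad s=\Big(\int|M|^2d\nu-\alpha^2\Big)^{1/2}.$$
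In the first case of the mixture, $E|\varepsilon b_0-(MA)_0|^p$ equals $E\big|\varepsilon-\alpha|\zeta_1|-s\zeta_2\big|^p$. In the second case, (A.7) and (A.9) give
$$E\,\psi(Y_{k/m})\,\psi(u(\theta))\,(MA)_0=\alpha/t .$$
By Hölder's inequality, $E|(MA)_0|^p\ge|\alpha/t|^p$ in that case. Altogether,
$$E|\varepsilon b_0-(MA)_0|^p\ge K_t(\alpha,s).$$
Also $\alpha^2\le\nu(S)(\alpha^2+s^2)$, by the Cauchy–Schwarz inequality.

Now let $u$ run through the sequence of step II, so that $\nu(S)\to t$. By (A.6), for $M=\beta_t1_S$ the error $E|\varepsilon b_0-(MA)_0|^p$ tends to the minimum of $K_t$ on the cone. So the pairs $(\alpha,s)$ belonging to the optimal operators $M_k$ are bounded, and each limit point lies in the cone and attains this minimum. They therefore converge to the minimizer found in step III. Hence
$$\int|M_k-\beta_t1_S|^2d\nu=\alpha^2+s^2-2\beta_t\alpha+\beta_t^2\nu(S)\to0 .$$

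In the second case of the mixture, Hölder's inequality on $\mathbb Z_q$ and (A.7) now give
$$\Big(\frac1q\sum_{j=1}^q|(M_kA)_j|^p\Big)^{1/p}\ge\Big|\sum_{i\le k}\frac{y_i}{\omega_i}\int_{S_i}M_k\,d\nu\Big|\longrightarrow|\beta_{t_k}Y_{k/m}| .$$
Since $(1-\eta)(1-2\eta)>1-3\eta$, (A.8) shows that (4.1) holds for some $u$ in the sequence. Fix this $u$.

Finally, replace $A$ by $A\,1_{\{\max_j|A_j|\le H\}}$. This preserves stationarity, symmetry and the restriction on the frequencies. Before truncation, the map $M\mapsto(MA)_0$ is injective on multipliers supported on $S$, because of the Gaussian case. So by $(*)$ the optimal operators for the truncated sequence converge to $M_k$ as $H\to\infty$. The strict inequality (4.1) therefore holds for large $H$. ∎

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.

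[2] Bailey, D. H. (1976). Sequential schemes for classifying and predicting ergodic processes. Ph.D. thesis, Stanford Univ.

[3] Bessonov, R. and Nicolau, A. (2026). From local to global asymptotic behaviour of orthogonal polynomials. arXiv:2606.04640.

[4] Denisov, S. A. (2026). The strong version of nonlinear Carleson conjecture fails. arXiv:2605.01658.

[5] Denisov, S. A. (2026). Pointwise behavior of SU(1,1) nonlinear Fourier transform. arXiv:2605.25108.

[6] Findley, D. F. (1991). Convergence of finite multistep predictors from incorrect models and its role in model selection. Research Report RR-91/04, Statistical Research Division, U.S. Bureau of the Census.

[7] Maker, P. T. (1940). The ergodic theorem for a sequence of functions. *Duke Math. J.* **6** 27–30.

[8] Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* **134** 433–453.

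[9] Menshov, D. (1923). Sur les séries de fonctions orthogonales. *Fund. Math.* **4** 82–105.

[10] Morvai, G. and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Ann. Probab.* **39** 1137–1160.

[11] Morvai, G., Yakowitz, S. and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24** 370–379.

[12] Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* **5** 648–656.

[13] Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. Amer. Math. Soc., Providence, RI.

[14] Singer, A. C. and Feder, M. (1999). Universal linear prediction by model order weighting. *IEEE Trans. Signal Process.* **47** 2685–2699.
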